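# Data-Driven Regularized Maximum Diversification Needs T ≫ N² in Heterogeneous Gaussian Factor Markets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Koné (2021) estimates the maximum diversification portfolio of $N$ assets from $T$ observations by ridge, spectral cut-off or Landweber–Fridman regularization, with a tuning parameter chosen by cross-validation. His efficiency result requires $N^2/T\to0$, a restriction he regards as unnecessary in practice. We show that it cannot be weakened for the tuned portfolios. The setting is that of his simulations: a Gaussian factor market with exact factor pricing and heterogeneous idiosyncratic variances. When $N/T\to0$, the unregularized portfolio is already efficient in relative terms, yet each tuned portfolio is efficient if and only if $N^2/T\to0$. For ridge and Landweber–Fridman with $T=o(N^2)$ and $\lim N/T<1$, we also find the joint limit law of the Sharpe and diversification ratios, relative to their maxima. It lies on an ellipse and can be random. The Sharpe ratio tends to zero once $T\gg N$ for ridge, and once $T\gg N^{3/2}$ for Landweber–Fridman.

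**Keywords:** maximum diversification; regularization; generalized cross-validation; factor model

**JEL Classification:** G11; C13; C52

## 1. Introduction

The rule of Markowitz (1952) needs expected returns, which are hard to estimate. Choueifaty and Coignard (2008) proposed maximizing the diversification ratio instead, since it depends only on the covariance matrix. With short sales, the solution involves the inverse of that matrix. Koné (2021) regularizes the inverse in three ways and states that the resulting portfolios are asymptotically efficient if $N/(\alpha\sqrt T)\to0$, where $\alpha\in(0,1)$ is the tuning parameter. This condition forces $N^2/T\to0$. He then selects $\alpha$ by a corrected generalized cross-validation (GCV) criterion from Carrasco et al. (2019). His simulations show high diversification and Sharpe ratios even when $N$ is close to $T$.

These findings suggest two improvements: removing the condition $N^2/T\to0$, and adding a Sharpe ratio guarantee to the efficiency result. We prove that neither is possible in the Gaussian factor model of those simulations.

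Our main result is that, when $N/T\to0$, each tuned portfolio is efficient if and only if $N^2/T\to0$. We also characterize the limiting efficiency when $N^2/T$ has a finite limit. The same threshold applies to an oracle that knows the loss which cross-validation is meant to estimate. The reason is that the idiosyncratic directions carry almost all of the squared diversification ratio, but only an amount of order $1/N$ of the squared Sharpe ratio. Estimating them costs an amount of order $N/T$. A criterion built on expected returns therefore damps them until $T\gg N^2$.

Below this threshold, with $\lim N/T<1$, we obtain the limit laws of the tuned ridge and Landweber–Fridman portfolios. Their Sharpe ratios come from a factor exposure that heavy damping leaves unhedged. More data remove this exposure, at the scale $T\asymp N$ for ridge and $T\asymp N^{3/2}$ for Landweber–Fridman.

Several ingredients are known. Leading principal components suffice for mean–variance investment under factor pricing (Chamberlain and Rothschild 1983; Chen and Yuan 2016). Variance minimization hedges out a dominant factor (Green and Hollifield 1992). Kan and Zhou (2007) quantify the estimation cost of order $N/T$. Our Proposition 1 is an elementary consequence of these ideas and of the correlation interpretation of the diversification ratio in Choueifaty et al. (2013).

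On the statistical side, Li (1986) proves that GCV is optimal for prediction, and our first expansion is in that spirit. Patil et al. (2021) prove its uniform consistency for $N\asymp T$ and bounded spectra. Consistency does not determine the portfolio here, because for $N\asymp T$ the choice is decided by terms of order $1/T$. Härdle et al. (1988) study the randomness of selected smoothing parameters, and Dæhlen et al. (2026) note that cross-validation cannot separate risks that differ at order $1/T$. We know of no earlier result on the diversification ratio at a cross-validated parameter.

Section 2 describes the market and Section 3 the portfolios. Section 4 states the results, and Section 5 evaluates them in the calibrated design. Section 6 concludes. The proofs are in the appendices.

## 2. The Model

Excess returns are independent over time and satisfy
$$r=Bf+\epsilon,\qquad f\sim\mathcal N(\theta,I_K),\qquad \epsilon\sim\mathcal N(0,\Psi),\qquad \Psi=\operatorname{diag}(\tau_1,\dots,\tau_N),$$
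with $f$ independent of $\epsilon$ and $K$ fixed. Taking the factor covariance to be $I_K$ is a normalization. The rows of $B$ are $b_i'$. Thus $\mu=B\theta$, $\Sigma=BB'+\Psi$, and the volatilities are $\sigma_i=(|b_i|^2+\tau_i)^{1/2}$.

Write $|\omega|_\Sigma=(\omega'\Sigma\omega)^{1/2}$. The diversification ratio and the Sharpe ratio, each divided by its maximum, are
$$d(\omega)=\frac{\omega'\sigma}{|\omega|_\Sigma\,(\sigma'\Sigma^{-1}\sigma)^{1/2}},\qquad s(\omega)=\frac{\omega'\mu}{|\omega|_\Sigma\,(\mu'\Sigma^{-1}\mu)^{1/2}}.$$
A rule $\hat\omega$ is *efficient* if $d(\hat\omega)\to_p1$. Since the maximal diversification ratio is at least one, an inefficient rule also fails to approach it in difference.

**Assumption A.** The premium $\theta$ is nonzero. The pairs $(b_i,\tau_i)$ are independent copies of $(b,\tau)$, where:

1. $b$ is independent of $\tau$, and has a density and finite second moments;
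2. the law $H$ of $\tau$ is supported on $[\tau_-,\tau_+]\subset(0,\infty)$, with a density that is bounded above and away from zero there;
3. $\kappa:=\Lambda^{-1}\mathbb E[b(|b|^2+\tau)^{1/2}]\neq0$, where $\Lambda=\mathbb E\,bb'$.

The pairs are drawn once and held fixed. All results hold for almost every draw, as $N,T\to\infty$ with $\limsup N/T<1$. Put
$$\Gamma=I_K+\theta\theta',\qquad v=(1+|\theta|^2)^{-1},\qquad \chi=\theta'\Lambda^{-1}\theta,\qquad H_k=\mathbb E\,\tau^k .$$

Two measures describe the idiosyncratic directions. In the space of square-integrable functions of $(b,\tau)$, let $\Pi$ project onto the orthogonal complement of the coordinates of $b$. Let $C=\Pi\tau\Pi$, acting on the range of $\Pi$. Define

- $\nu$, the spectral measure of $\Pi(|b|^2+\tau)^{1/2}$ under $C$, with moments $\nu_k=\int\lambda^k d\nu$;
- $S$, the spectral measure of $\Pi(\tau b'\Lambda^{-1}\theta)=(\tau-H_1)b'\Lambda^{-1}\theta$ under $C$, with total mass $\chi\operatorname{Var}\tau$.

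The first measure locates the volatilities in the spectrum, and the second locates the expected returns.

## 3. The Regularized Portfolio

### 3.1. The Three Schemes

Let $X$ be the $T\times N$ matrix of returns. Put $\hat\mu=X'1_T/T$, $\hat\Omega=X'X/T$, $\hat\Sigma=\hat\Omega-\hat\mu\hat\mu'$ and $\hat\sigma_i=\hat\Sigma_{ii}^{1/2}$. Up to a positive factor, the regularized portfolio is
$$\hat\omega_t=q_t(\hat\Sigma)\hat\Sigma^{-1}\hat\sigma .$$
We index the damping functions by $t\in[0,\infty]$, with larger $t$ meaning less regularization.

| Scheme | $q_t(\lambda)$ | Parameter |
|---|---|---|
| Ridge | $t\lambda/(1+t\lambda)$ | $t=1/\alpha$ |
| Spectral cut-off (SC) | $1\{t\lambda\ge1\}$ | $t=1/\alpha$ |
| Landweber–Fridman (LF) | $1-(1-p\lambda)^k$ | $t=pk$, $k=1,\dots,T$ |

The LF step is $p=p_0/\|\hat\Omega\|$ for a fixed $p_0\in(0,1)$. Always $q_t(0)=0$. We write $Q_t(\lambda)=1-e^{-t\lambda}$ for LF, and $Q_t=q_t$ otherwise.

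### 3.2. Selection of the Tuning Parameter

Let $M_t=q_t(XX'/T)$. This is the smoother matrix of the regularized regression of $1_T$ on returns (Britten-Jones 1999; Carrasco et al. 2019). We let $\hat t$ minimize one of three criteria and write $\hat\omega=\hat\omega_{\hat t}$.

**(a) GCV.** This is $\mathrm{GCV}(t)=T^{-1}|(I-M_t)1_T|^2/(1-\operatorname{tr}M_t/T)^2$. Its minimizer is denoted by $\tilde t$.

**(b) The corrected criterion of Koné (2021).** This is $\mathrm{GCV}(t)+\mathrm{Pen}(t)$, where
$$\mathrm{Pen}(t)=\frac{\big(1_T'(I-M_t)M_{\tilde t}1_T/T\big)^2}{1_T'(I-M_{\tilde t})1_T/T}.$$

**(c) The oracle criterion.** This is the realized loss $|q_t(\hat\Sigma)\hat\Sigma^{-1}\mu-\Sigma^{-1}\mu|_\Sigma^2$ in his Equation (7).

For ridge, Koné takes $\alpha<1$, and his proofs apply $\alpha$ to $\hat\Sigma/N$. This corresponds to $t>1/N$ and changes none of our results. If the restriction is instead read as $t\ge1$, Proposition 2 holds for ridge with the minimization taken over $[1,\infty]$, while Proposition 3 does not apply to it.

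## 4. Asymptotic Properties of the Selected Portfolio

### 4.1. A Bound for Every Portfolio

**Proposition 1.** *Under Assumption A,*
$$\sup_{\omega\ne0}\,\{s(\omega)^2+d(\omega)^2\}=1+O(N^{-1/2}).$$
*If also $N/T\to0$, the unregularized portfolio $\hat\Sigma^{-1}\hat\sigma$ is efficient.*

**Proof.** In Appendix A.

**Comment on Proposition 1.** Every efficient rule has a Sharpe ratio tending to zero in this market. No efficiency theorem can therefore come with a positive Sharpe ratio guarantee.

### 4.2. The Threshold for Efficiency

For $\gamma\in[0,\infty]$ define
$$L_\gamma(t)=\frac{\gamma}{1+\gamma}\int Q_t^2\,dH+\frac{v}{1+\gamma}\int\frac{(1-Q_t)^2}{\lambda}\,dS,\qquad D(t)=\frac{\int Q_t\lambda^{-1}d\nu}{\big(\nu_{-1}\int Q_t^2\lambda^{-1}d\nu\big)^{1/2}}.$$
Both extend continuously to $t\in[0,\infty]$. For SC, $D=0$ on $[0,1/\tau_+]$. For ridge and LF,
$$D(0)=d_0:=\nu_0/(\nu_1\nu_{-1})^{1/2}.$$
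Let $\mathcal M_\gamma$ be the set of minimizers of $L_\gamma$, and put
$$\gamma^*=v\sup_{a<\tau_+}\frac{\int_a^{\tau_+}\lambda^{-1}dS}{H([a,\tau_+])}.$$
For criterion (c), replace $v$ by $|\theta|^{-2}$ in $L_\gamma$ and $\gamma^*$.

**Proposition 2.** *Suppose that Assumption A holds, $N/T\to0$ and $N^2/T\to\gamma\in[0,\infty]$. Take any of the three schemes and any of the three criteria.*

1. *If $\gamma=0$, then $d(\hat\omega)\to_p1$.*
2. *If $\gamma>0$, then $d(\hat\omega)\le\max_{\mathcal M_\gamma}D+o_p(1)$, and $\max_{\mathcal M_\gamma}D<1$.*
3. *For SC, the distance from $d(\hat\omega)$ to $D(\mathcal M_\gamma)$ tends to zero in probability. Moreover $\gamma^*<\infty$, and $d(\hat\omega)\to_p0$ if $\gamma>\gamma^*$.*
4. *For ridge and LF with $\gamma<\infty$, the same distance tends to zero in probability, and $s(\hat\omega)\to_p0$.*

**Proof.** In Appendix C.

**Comment on Proposition 2.** Passing to subsequences shows that, when $N/T\to0$, efficiency holds if and only if $N^2/T\to0$. Throughout $N\ll T\lesssim N^2$, tuned regularization diversifies strictly less than no regularization. A more accurate version of cross-validation would not help, because the oracle has the same threshold.

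### 4.3. The Limit Law below the Threshold

Let $Z$ be standard normal. Put $s_0=\theta'\kappa/(|\theta||\kappa|)$ and $A=v\,\theta'\Lambda^{-1}\Gamma^{-1}\Lambda^{-1}\theta$.

**Proposition 3.** *Suppose that Assumption A holds, $N/T\to c\in[0,1)$ and $T/N^2\to0$. Take ridge or LF, with criterion (a) or (b). For LF, suppose also that $T/N^{3/2}\to\ell\in[0,\infty]$. Then $\sqrt N\,\hat t$ converges in law in $[0,\infty]$ to a variable $U$, and*
$$\big(s(\hat\omega),d(\hat\omega)\big)\Rightarrow(s_0\cos\Phi,\ d_0\sin\Phi),\qquad \Phi=\arctan\big(U\sqrt{\nu_1}/|\kappa|\big).$$
*The variable $U$ is as follows.*

1. *For LF, $U=\big(\sqrt{2H_2}\,Z+\ell v\chi\operatorname{Var}\tau\big)_+/H_2$.*
2. *For ridge with $c=0$, $U=\infty$.*
3. *For ridge with $c>0$, let $\tilde U$ minimize*
$$J(u)=\frac{A}{cu^2}+H_2u^2-2\sqrt{2H_2}\,Zu,\qquad u>0.$$
*Under (a), $U=\tilde U$. Under (b), $U$ minimizes $J(u)+c^{-1}(v\chi/u+cH_1\tilde U)^2$. In both cases $U$ has full support in $(0,\infty)$.*

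**Corollary 1.** *Suppose that Assumption A holds and $\limsup N/T<1$. Take ridge or LF, with criterion (a) or (b). The portfolio is efficient if and only if $N^2/T\to0$. If $s_0\neq0$, its Sharpe ratio tends to zero in probability if and only if $T/N\to\infty$ for ridge, and if and only if $T/N^{3/2}\to\infty$ for LF.*

**Proof.** In Appendix D.

**Comment on Proposition 3.** When $N\asymp T$, sampling noise decides how the tuned portfolio divides its risk between earning the factor premium and diversifying. For LF with $T=o(N^{3/2})$, the limiting efficiency is zero with probability one half.

## 5. The Calibrated Three-Factor Design

Koné (2021) draws Gaussian loadings with mean $\mu_b\ne0$ and covariance $\Sigma_b$, and draws the diagonal of $\Psi$ uniformly from $[0.1,0.3]$. Assumption A holds. For its last condition, pairing $b$ with $-b$ shows that $\mathbb E[(|b|^2+\tau)^{1/2}\mu_b'\Sigma_b^{-1}b]>0$.

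For uniform $H$, formula (A1) below gives
$$S(d\lambda)=\frac{\chi\,(\tau_+-\tau_-)\,d\lambda}{\pi^2+\log^2\frac{\tau_+-\lambda}{\lambda-\tau_-}},\qquad\text{so that}\qquad \gamma^*\le\frac{v\chi(\tau_+-\tau_-)^2}{\pi^2\tau_-}.$$
His Table 1 gives $v\approx0.96$ and $\chi\approx279$, so $\gamma^*<11$ for criteria (a) and (b). All his simulations with $N\ge40$ have $N^2/T>13$.

The limiting loss differs sharply across schemes. In the range $N^{3/2}\ll T\ll N^2$, SC has efficiency zero. Ridge and LF have efficiency $d_0$, which is at least $\sqrt3/2$ in this design by the Kantorovich inequality. These are limits, and we make no claim about how quickly they are reached.

## 6. Conclusions

In a heterogeneous Gaussian factor market with $N/T\to0$, the condition $N^2/T\to0$ is necessary and sufficient for efficiency of the three tuned portfolios. The obstacle is the use of expected returns in the tuning objective, since $T\gg N$ suffices without regularization. An objective that restored efficiency would also send the Sharpe ratio to zero. We have not treated $N\ge T$, pricing errors, or the spectral cut-off when $N\asymp T$.

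## Appendix A. Preliminary Results and Proof of Proposition 1

Put $W=B(B'B)^{-1}$, $\Pi_N=I-WB'$, $C_N=\Pi_N\Psi\Pi_N$ and $\zeta_N=\Pi_N\Psi W\theta$. Let $x_*=\Sigma^{-1}\mu$. Note that $B'B/N\to\Lambda$, $\|W\|=O(N^{-1/2})$ and $W'\sigma\to\kappa$.

**Lemma A1.**

1. *$\|\Sigma^{-1}-C_N^+\|=O(1/N)$, $|x_*|=O(N^{-1/2})$, $B'x_*=\theta+O(1/N)$ and $C_Nx_*=-\zeta_N+O(N^{-3/2})$.*
2. *Under $C_N$, the spectral measures of $\Pi_N\sigma/\sqrt N$ and $\sqrt N\zeta_N$ converge weakly to $\nu$ and $S$. The eigenvalue distribution of $C_N$ converges to $H$.*
3. *The measures $\nu$ and $S$ are atomless, are supported on $[\tau_-,\tau_+]$, and charge every subinterval. The measure $S$ has a bounded density, and $S([\tau_-,\tau_-+\delta])=o(\delta)$ as $\delta\to0$.*

*Proof.* (1) Woodbury's identity gives
$$\Sigma^{-1}=\Psi^{-1}-\Psi^{-1}B(I+B'\Psi^{-1}B)^{-1}B'\Psi^{-1}.$$
The same expression without $I$ equals $C_N^+$, and the eigenvalues of $B'\Psi^{-1}B$ are of order $N$. This proves the first claim. The next two follow from $x_*=\Psi^{-1}B(I+B'\Psi^{-1}B)^{-1}\theta$. Finally $\Pi_N\Psi x_*=0$, so $C_Nx_*=-\Pi_N\Psi WB'x_*$.

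(2) Each moment of the two spectral measures is a continuous function of finitely many averages $N^{-1}\sum_i\tau_i^kx_iy_i$, where $x$ and $y$ are $\sigma$ or columns of $B$. The strong law applies to these averages. The last claim follows by interlacing with $\Psi$.

(3) We have $\tau_-\preceq C\preceq\tau_+$. An eigenfunction of $C$ with eigenvalue $\lambda$ would have the form $b'g/(\tau-\lambda)$ for a constant vector $g$. This is square-integrable only if $g=0$, so there are no atoms.

On the orthogonal complement of $\{b'g(\tau):g\in L^2(H)^K\}$, the operator $C$ is multiplication by $\tau$. Hence $\nu(d\lambda)\ge\varrho(\lambda)H(d\lambda)$, where
$$\varrho(\lambda)=\min_g\mathbb E\big((|b|^2+\lambda)^{1/2}-b'g\big)^2.$$
This is positive because $b$ has a density and the polynomial $|b|^2+\lambda-(b'g)^2$ is nonzero.

Let $m_H$ and $m_S$ be the Stieltjes transforms of $H$ and $S$. On functions $h(\tau)b'\Lambda^{-1}\theta$ with $\mathbb Eh=0$, the operator $C$ acts as the compression of $\tau$ to the complement of the constants in $L^2(H)$. The Schur complement formula gives
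$$m_S(z)=\chi\big(H_1-z-1/m_H(z)\big).\tag{A1}$$
By Stieltjes inversion, the absolutely continuous part of $S$ has density $\chi/|m_H(\lambda+i0)|^2$ with respect to $H$. This is positive almost everywhere. Also
$$S([\lambda-\delta,\lambda+\delta])\le2\delta\operatorname{Im}m_S(\lambda+i\delta)\le\frac{2\chi\delta}{|m_H(\lambda+i\delta)|}.$$
The lower bound on the density of $H$ keeps $\operatorname{Im}m_H(\lambda+i\delta)$ away from zero for $\lambda\in[\tau_-,\tau_+]$ and $\delta\le1$. It also gives $\operatorname{Re}m_H(\tau_-+i\delta)\to\infty$ as $\delta\to0$. The last two claims follow. ∎

Write $X=FB'+E$, where $F$ and $E$ contain the factors and the idiosyncratic returns. We call the $K$ largest eigenvalues of $\hat\Sigma$ or $\hat\Omega$ the *top*, and the others the *bulk*.

**Lemma A2.**

1. *With probability tending to one, the top eigenvalues of $\hat\Sigma$ and $\hat\Omega$ are of order $N$, and the bulk lies in a fixed compact subset of $(0,\infty)$. The bulk projectors equal $\Pi_N+o_p(1)$ in norm. Also $|\hat\sigma-\sigma|^2=O_p(N/T)$.*
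2. *If $N/T\to0$, then $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\to_p0$. For continuous $h$ with compact support in $(0,\infty)$, each of $h(\Sigma)$, $h(\hat\Sigma)$ and $h(\hat\Omega)$ then equals $h(C_N)+o_p(1)$ in norm.*

*Proof.* The singular values of an $m\times N$ standard Gaussian matrix with $m\ge N$ lie within $\sqrt N+x$ of $\sqrt m$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001). This bounds $\|E\|/\sqrt T$, bounds $\hat\Sigma$ below by a multiple of $\Sigma$, and proves the first claim in (2).

Since $\Pi_N\hat\Omega\Pi_N=\Pi_NE'E\Pi_N/T$ and $\hat\Sigma\preceq\hat\Omega$, the bulk is bounded. Moreover $\hat\Sigma/N=BB'/N+o_p(1)$ and $\hat\Omega/N=B\Gamma B'/N+o_p(1)$, which gives the top eigenvalues and the projectors. The last claim in (1) follows from $\mathbb E(\hat\sigma_i-\sigma_i)^2=O(\sigma_i^2/T)$.

If $N/T\to0$, then $\hat\Sigma^{-1}=C_N^++o_p(1)$. Also $|\hat\Sigma^{-1}\hat\mu-x_*|_\Sigma\to_p0$, so $\|\hat\Omega^{-1}-\hat\Sigma^{-1}\|\le|\hat\Sigma^{-1}\hat\mu|^2\to_p0$. Now apply the continuous function $x\mapsto h(1/x)$ to the inverses. ∎

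**Proof of Proposition 1.** In the inner product defined by $\Sigma$, the numbers $s(\omega)$ and $d(\omega)$ are the cosines of $\omega$ with $x_*$ and $\Sigma^{-1}\sigma$. The supremum is the largest eigenvalue of the Gram matrix of these two vectors after normalization:
$$1+\frac{|\sigma'x_*|}{(\mu'\Sigma^{-1}\mu\cdot\sigma'\Sigma^{-1}\sigma)^{1/2}}.$$
By Lemma A1, $\sigma'x_*=O(1)$, $\mu'\Sigma^{-1}\mu\to|\theta|^2$ and $\sigma'\Sigma^{-1}\sigma/N\to\nu_{-1}>0$. This proves the bound. If $N/T\to0$, Lemma A2 gives $|\hat\Sigma^{-1}\hat\sigma-\Sigma^{-1}\sigma|_\Sigma=o_p(\sqrt N)$, which proves efficiency. ∎

## Appendix B. Expansion of the Feasible Criteria

Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $XX'/T$, with orthonormal eigenvectors $\psi_j$. Put $y_j=\psi_j'1_T/\sqrt T$, $q_j=q_t(\lambda_j)$ and $\tilde q_j=q_{\tilde t}(\lambda_j)$. Then $\sum_jy_j^2=1$ and
$$\mathrm{GCV}=\frac{\sum_j(1-q_j)^2y_j^2}{(1-\sum_jq_j/T)^2},\qquad \mathrm{Pen}=\frac{\big(\sum_j(1-q_j)\tilde q_jy_j^2\big)^2}{\sum_j(1-\tilde q_j)y_j^2}.$$
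We write $\sum_{\rm b}$ for a sum over $K<j\le N$, and set
$$n=T-K,\qquad \langle h\rangle=\frac1n\sum\nolimits_{\rm b}h(\lambda_j),\qquad \varepsilon=\frac NT+\frac1N .$$

**Step 1: a Gaussian representation.** Given $F$, the law of $X$ is unchanged by rotations of $\mathbb R^T$ that fix the columns of $F$. Let $P_F$ project onto their span. The joint law of the eigenvalues and criteria (a) and (b) is therefore unchanged if $(I-P_F)1_T/\sqrt T$ is replaced by $\rho(I-P_F)g$. Here $g$ is an independent standard Gaussian vector, and the scalar $\rho$ preserves the length.

We may thus assume that
$$y_j=a_j'\eta+\rho g_j,\qquad a_j=F'\psi_j/\sqrt T,\qquad \eta=(F'F)^{-1}F'(1_T-\sqrt T\rho g),\tag{B1}$$
where the $g_j$ are independent standard normals, independent of $(F,E)$. By the law of large numbers, $T\rho^2\to_p1-\theta'\Gamma^{-1}\theta=v$ and $\eta\to_p\Gamma^{-1}\theta=v\theta$. We use (B1) only to find the law of $\hat t$. The portfolio estimates in Appendices C and D apply to any random parameter.

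**Step 2: the signal outside the top.** Let $\phi_j$ be the corresponding eigenvectors of $\hat\Omega$. Since $F=(X-E)W$,
$$a_j=\sqrt{\lambda_j}\,W'\phi_j-W'E'\psi_j/\sqrt T,$$
where the first term is absent for $j>N$. Hence
$$\sum_{j>K}|a_j|^2=O_p(1/N).\tag{B2}$$
It follows that $R:=\sum_{j>K}y_j^2\to_pv$, and that $\sum_{j>N}y_j^2$ stays away from zero in probability.

Suppose now that $N/T\to0$. Over the bulk, the first term in $a_j$ has total squared norm $o_p(1/N)$, because $\Pi_NW=0$. The second equals $-\lambda_j^{-1/2}W'E'X\phi_j/T$, and
$$W'E'X/T=(W'E'F/T)B'+W'E'E/T=W'\Psi+o_p(N^{-1/2}).$$
Here we used $\|W'E'F/T\|=O_p((NT)^{-1/2})$. Lemmas A1 and A2 now give, weakly in probability,
$$N\sum\nolimits_{\rm b}(a_j'\eta)^2\delta_{\lambda_j}\to v^2\lambda^{-1}S(d\lambda).\tag{B3}$$

**Step 3: the expansion.** This step needs only $\limsup N/T<1$. By Kolmogorov's maximal inequality and (B2), the partial sums over the bulk of $g_j^2-1$ and of $a_jg_j$ are uniformly $O_p(\sqrt N)$ and $O_p(N^{-1/2})$, respectively. Use summation by parts and $\varepsilon\ge2T^{-1/2}$. Uniformly over monotone $h$ with values in $[0,1]$, we obtain
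$$\sum\nolimits_{\rm b}h(\lambda_j)y_j^2=v\langle h\rangle+\sum\nolimits_{\rm b}h(\lambda_j)(a_j'\eta)^2+o_p(\varepsilon).\tag{B4}$$

Put $\mathrm{Bias}(t)=\sum_{j\le K}(1-q_j)^2y_j^2$, $w=1-\langle q_t\rangle$ and $G=RT^2/n^2$. Note that $w\ge(T-N)/n$ and that $G$ does not depend on $t$. We have the identity
$$\frac{\mathrm{GCV}}{G}=\Big(1+\frac{\sum_{j\le K}(1-q_j)}{nw}\Big)^{-2}\,\frac{R+\mathrm{Bias}-\sum_{\rm b}(2q_j-q_j^2)y_j^2}{Rw^2}.\tag{B5}$$
The first factor is $1+O(1/T)$. By (B4), uniformly in $t$,
$$\frac{\mathrm{GCV}}{G}-1=\frac1{w^2}\Big[\frac{\mathrm{Bias}}{R}+\langle q_t^2\rangle-\langle q_t\rangle^2-\frac1v\sum\nolimits_{\rm b}(2q_j-q_j^2)(a_j'\eta)^2\Big]+o_p(\varepsilon).\tag{B6}$$
Finally, $\sum_{\rm b}y_j^2=O_p(\varepsilon)$, and the denominator of $\mathrm{Pen}$ is at least $\sum_{j>N}y_j^2$. By Cauchy–Schwarz,
$$0\le\mathrm{Pen}(t)\le O_p(1)\big(\mathrm{Bias}(t)+\varepsilon^2\tilde q_{K+1}^{\,2}\big).\tag{B7}$$

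## Appendix C. Proof of Proposition 2

Weak convergence to an atomless measure implies uniform convergence of distribution functions. It therefore implies uniform convergence of the integrals of monotone functions with values in $[0,1]$. We use this repeatedly. For LF, we also use that $q_t/Q_t\to_p1$ on the bulk, uniformly in $t$, and that the grid $\{pk\}$ becomes dense in $[0,\infty]$.

**Step 1: criteria (a) and (b).** Since $N/T\to0$, we have $w\to1$ and $\langle q_t\rangle^2=o(\varepsilon)$. Apply (B3), (B6) and (B7). After subtracting a term free of $t$ and dividing by $G\varepsilon$, either criterion becomes
$$L_\gamma(t)+Y_N(t)+o_p(1),\tag{C1}$$
uniformly in $t$, with $0\le Y_N(t)\le O_p(1)\,\mathrm{Bias}(t)/\varepsilon$.

At a fixed $t\in(0,\infty)$, or at the nearest LF grid point, $\mathrm{Bias}(t)=O_p(N^{-2})$ and so $Y_N(t)=o_p(1)$. Comparing $\hat t$ with such points gives $L_\gamma(\hat t)\to_p\min L_\gamma$. By compactness, $\hat t$ approaches $\mathcal M_\gamma$ in probability.

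**Step 2: criterion (c).** By Lemma A2, the loss equals $(1+o_p(1))|q_t(\hat\Sigma)x_1-(I-q_t(\hat\Sigma))x_2|^2$ uniformly in $t$, where
$$x_1=\hat\Sigma^{-1/2}(\Sigma-\hat\Sigma)x_*,\qquad x_2=\hat\Sigma^{1/2}x_*.$$
Condition on the returns of the portfolio $x_*$. This shows that
$$\Sigma^{-1/2}(\Sigma-\hat\Sigma)x_*=|x_*|_\Sigma\,T^{-1/2}(z+O_p(1))$$
for a standard Gaussian vector $z\in\mathbb R^N$. In particular, $|x_1|^2=(1+o_p(1))|\theta|^2N/T$.

For $h$ as in Lemma A2,
$$h(\hat\Sigma)\hat\Sigma^{-1/2}\Sigma^{1/2}=\big[h(\hat\Sigma)\hat\Sigma^{1/2}\big]\Sigma^{-1/2}\big[\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}\big]=h(\Sigma)+o_p(1).$$
Together with Lemma A1(1), this gives
$$h(\hat\Sigma)x_1=|\theta|T^{-1/2}h(C_N)z+o_p(\sqrt\varepsilon),\qquad h(\hat\Sigma)x_2=-h(C_N)(C_N^+)^{1/2}\zeta_N+o_p(\sqrt\varepsilon).$$
Thus, up to $o_p(\varepsilon)$ in the weak sense, the bulk spectral measures of $x_1$ and $x_2$ are $|\theta|^2(N/T)H$ and $(N\lambda)^{-1}S(d\lambda)$. That of $x_1+x_2$ is their sum, because the cross term of the leading parts is $O_p((NT)^{-1/2})$. The top part of $x_1$ has squared norm $o_p(\varepsilon)$.

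By polarization, the bulk part of the loss is $|\theta|^2\varepsilon(L_\gamma(t)+o_p(1))$, with $|\theta|^{-2}$ in place of $v$. The top part is nonnegative, and is $o_p(\varepsilon)$ at each fixed $t\in(0,\infty)$. So (C1) and its consequence hold again.

**Step 3: the efficiency at a given $t$.** By Lemma A2, the true and in-sample diversification ratios differ by $o_p(\sqrt N)$, uniformly over portfolios. Let $\hat\pi$ be the spectral measure of $\hat\Sigma^{-1/2}\hat\sigma/\sqrt N$ under $\hat\Sigma$. Uniformly over $t$ with $\hat\omega_t\ne0$,
$$d(\hat\omega_t)=\frac{\int q_t\,d\hat\pi}{(\nu_{-1}\int q_t^2\,d\hat\pi)^{1/2}}+o_p(1).$$
The selected portfolio is nonzero with probability tending to one. Indeed, Steps 1 and 2 force the top part of the criterion to vanish, which requires $N\hat t$ to be large enough to retain a top component of $\hat\Omega$ under (a) and (b), or of $\hat\Sigma$ under (c). For ridge and LF any $t>0$ suffices. For SC the criterion is constant between consecutive eigenvalues, and we break ties in favor of a nonzero portfolio, which interlacing of $\hat\Sigma$ and $\hat\Omega$ permits.

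The bulk part of $\hat\pi$ converges to $\lambda^{-1}\nu(d\lambda)$, and its top part has mass $O_p(1/N)$. For SC we have $q_t^2=q_t$, so $d(\hat\omega_t)=D(t)+o_p(1)$ uniformly.

For ridge and LF, concavity gives $0\le\lambda Q_t'/Q_t\le1$. The functions $Q_t/Q_t(1)$ are therefore equicontinuous and bounded above and below on the bulk. So the ratio computed from the bulk alone converges uniformly to $D(t)$. By Cauchy–Schwarz, the top adds at most $O_p(1/N)$ to its square. Hence $d(\hat\omega_t)\le D(t)+o_p(1)$ uniformly. Equality holds uniformly on $t\ge t_0$ for each $t_0>0$, since the bulk integrals then stay away from zero.

On $t\ge t_0$ we also have $|\hat\omega_t|_\Sigma\asymp\sqrt N$ with probability tending to one, while
$$\mu'\hat\omega_t=x_*'\hat\Sigma\hat\omega_t+o_p(|\hat\omega_t|_\Sigma),\qquad |x_*'\hat\Sigma\hat\omega_t|\le|x_*||\hat\sigma|=O_p(1).$$
Thus $s(\hat\omega_t)\to_p0$ uniformly there.

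**Step 4: the minimizers.** By Cauchy–Schwarz and Lemma A1(3), $D(t)=1$ exactly when $Q_t\equiv1$ on $(\tau_-,\tau_+)$. In particular $d_0<1$. For $\gamma=0$, these values of $t$ form $\mathcal M_0$. For $\gamma=\infty$, the minimizers have $Q_t\equiv0$ there.

Let $0<\gamma<\infty$. Then
$$(1+\gamma)\big(L_\gamma(t)-L_\gamma(\infty)\big)\le-\gamma\int(1-Q_t)\,dH+v\int(1-Q_t)^2\lambda^{-1}dS .$$
The right side is negative for a suitable $t$ in each scheme:

- For ridge, as $t\to\infty$, the two integrals have orders $t^{-1}$ and $t^{-2}$.
- For LF, the first has order $e^{-t\tau_-}/t$ and the second is $O(e^{-2t\tau_-})$.
- For SC with $1/t=\tau_-+\delta$, the first has order $\delta$ and the second is $o(\delta)$.

So $D<1$ on the compact set $\mathcal M_\gamma$ whenever $\gamma>0$.

For ridge and LF with $\gamma<\infty$, we have $L_\gamma'(0)<0$, so $\mathcal M_\gamma$ stays away from zero. For SC with $a=1/t<\tau_+$,
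$$L_\gamma(t)-L_\gamma(0)=\frac{\gamma}{1+\gamma}H([a,\tau_+])-\frac{v}{1+\gamma}\int_a^{\tau_+}\lambda^{-1}dS,$$
which is positive if $\gamma>\gamma^*$. Finally, $\gamma^*<\infty$ because $S$ has a bounded density. All four claims now follow from Steps 1–3. ∎

## Appendix D. Proofs of Proposition 3 and Corollary 1

Here $\varepsilon\sim N/T$. Put $u=t\sqrt N$.

**Step 1: localization.** By (B2), the signal term in (B6) is $o_p(\varepsilon)$. By Cauchy–Schwarz,
$$\langle q_t^2\rangle-\langle q_t\rangle^2\ge\frac{T-N}{n}\langle q_t^2\rangle.$$
The left side is therefore of order $\varepsilon\min(t,1)^2$. Comparison with a small fixed $t$ gives $\tilde t\to_p0$ and $\mathrm{Bias}(\tilde t)\to_p0$. By (B7), the same then holds for criterion (b).

Since $\sum_{j\le K}y_j^2\to_p1-v>0$, vanishing bias forces $q_1\to_p1$. For both schemes this implies $N\hat t\to_p\infty$. Hence there is a deterministic $\delta_N\to0$, with $\delta_N\ge N^{-1/4}$, such that $\tilde t$ and $\hat t$ lie in
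$$I_N=[(N\delta_N)^{-1},\,\delta_N]$$
with probability tending to one. On $I_N$, $q_t\to_p1$ at all top eigenvalues of $\hat\Omega$ and $\hat\Sigma$. The estimates below are uniform on $I_N$.

**Step 2: the portfolio.** Regressing the centered returns on the centered factors $F_c$ gives
$$\hat\Sigma=\hat B\hat V\hat B'+\hat\Psi,\qquad \hat B=B+\Delta,\qquad \Delta=E'F_c(F_c'F_c)^{-1},$$
with $\hat V\to_pI_K$ and $\|\hat\Psi\|=O_p(1)$. Conditioning on $F$ shows that $\|\Delta\|$ and $|\Delta'\Pi_N\sigma|$ are both $O_p(1)$.

Split $\hat\omega_t=x_{\rm top}+x_{\rm b}$ according to the spectrum of $\hat\Sigma$. We have $|x_{\rm top}|=O_p(N^{-1/2})$ and $\hat\Sigma x_{\rm top}=B\kappa+o_p(\sqrt N)$. Multiplying the latter by $W'$ gives $B'x_{\rm top}=\kappa+o_p(1)$.

On the bulk, $q_t(\lambda)/\lambda=t(1+O(t))$, so $x_{\rm b}=t\Pi_N\sigma+o_p(u)$. Since $|\hat\Sigma x_{\rm b}|=O_p(u)$, we get $\hat B'x_{\rm b}=O_p(u/\sqrt N)$. Also $\Delta'x_{\rm b}=o_p(u)$, so $B'x_{\rm b}=o_p(u)$. Therefore
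$$B'\hat\omega_t=\kappa+o_p(1+u),\qquad \hat\omega_t'\Psi\hat\omega_t=u^2\nu_1+o_p(1+u^2),\qquad \frac{\sigma'\hat\omega_t}{\sqrt N}=u\nu_0+o_p(1+u).$$
These relations give
$$\big(s(\hat\omega_t),d(\hat\omega_t)\big)=\frac{\big(s_0|\kappa|,\ d_0u\sqrt{\nu_1}\big)}{(|\kappa|^2+u^2\nu_1)^{1/2}}+o_p(1).$$
It remains to find the limit of $\sqrt N\,\hat t$.

**Step 3: GCV at the scale $1/T$.** For $k=1,2$, put $D_k=\langle\lambda^k\rangle$ and $G_k=R^{-1}\sum_{\rm b}\lambda_j^ky_j^2$. By (B4), $G_k=D_k+o_p(\varepsilon)$.

The matrices $\hat\Omega$ and $E'E/T$ have the same compression to the range of $\Pi_N$. By interlacing, $nD_k=\operatorname{tr}(E'E/T)^k+O_p(1)$. These two traces have means $\operatorname{tr}\Psi$ and $(1+1/T)\operatorname{tr}\Psi^2+(\operatorname{tr}\Psi)^2/T$. Their variances are $O(1)$ by the Gaussian Poincaré inequality. Consequently
$$D_1=\frac NT(H_1+o_p(1)),\qquad D_2-D_1^2=\frac NT(H_2+o_p(1)).\tag{D1}$$

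On the bulk, $q_t(\lambda)=t\lambda-\beta t^2\lambda^2+O(t^3)$, where $\beta=1$ for ridge and $\beta=(1-1/k)/2$ for LF with $k$ iterations. Taylor expansion gives
$$\log\frac{R-\sum_{\rm b}(2q_j-q_j^2)y_j^2}{Rw^2}=-2t(G_1-D_1)+t^2\big[(2\beta+1)G_2-2G_1^2-2\beta D_2+D_1^2\big]+O_p(t^3\varepsilon).$$
By (D1), this equals $T^{-1}\big[-2\xi_Nu+(H_2+o_p(1))u^2\big]$, where
$$\xi_N=\frac{T}{\sqrt N}(G_1-D_1)=\frac{T}{R\sqrt N}\sum_{j>K}(\lambda_j-D_1)(\rho g_j+a_j'\eta)^2 .$$

Expand the square in $\xi_N$.

- The weights $\lambda_j-D_1$ are bounded and sum to zero. Their squares sum to $N(H_2+o_p(1))$. By the conditional Lindeberg theorem, the terms in $g_j^2$ contribute $\sqrt{2H_2}\,Z_N$ with $Z_N\Rightarrow Z$.
- By (B2), the cross terms contribute $O_p(\sqrt T/N)=o_p(1)$.
- If $c=0$, then by (B3) the remaining terms contribute $(v\chi\operatorname{Var}\tau+o_p(1))\,T/N^{3/2}$. If $c>0$, they contribute $o_p(1)$ by (B2).

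Thus
$$\xi_N=\sqrt{2H_2}\,Z_N+\big(v\chi\operatorname{Var}\tau+o_p(1)\big)\frac{T}{N^{3/2}}+o_p(1).\tag{D2}$$

On $I_N$, the first factor in (B5) is $1+o_p(1/T)$. Also $(\xi_N^2+u^2)/T\to_p0$, so exponentiating the logarithm adds only $o_p(u^2/T)$. We conclude that
$$T\Big(\frac{\mathrm{GCV}}{G}-1\Big)=(1+o_p(1))\Big(\frac{T\,\mathrm{Bias}}{v}+H_2u^2\Big)-2\xi_Nu+o_p(1).\tag{D3}$$
Since $\mathrm{Pen}$ is strictly decreasing in $t$, criterion (b) gives $\hat t\ge\tilde t$. Whenever $\sqrt N\,\tilde t\to_p\infty$, the same therefore holds for $\hat t$.

**Step 4: Landweber–Fridman.** The grid for $u$ has mesh $O_p(N^{-1/2})$. The bias is nonnegative. For each $\delta>0$, it is exponentially small in $\sqrt N$ on $u\ge\delta$, and hence $o_p(1/T)$ there.

If $\ell<\infty$, (D3) gives $\sqrt N\,\tilde t-(\xi_N)_+/H_2\to_p0$. If $\ell=\infty$, then $\xi_N\to_p\infty$. For each fixed $m$, every $u\le m$ is then beaten by the grid point nearest $2m$, so $\sqrt N\,\tilde t\to_p\infty$.

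For criterion (b) with $\ell<\infty$, put
$$P_0=\frac{(\sum_{\rm b}\tilde q_jy_j^2)^2}{\sum_j(1-\tilde q_j)y_j^2}.$$
This is free of $t$, and $P_0=O_p(\tilde t^2\varepsilon^2)=O_p(1/T)$. On $I_N$ we have $\mathrm{Pen}\ge P_0-o_p(1/T)$, with equality up to $o_p(1/T)$ on $u\ge\delta$. The limit is therefore unchanged.

**Step 5: ridge.** In norm, $XX'/(NT)=F\Lambda F'/T+o_p(1)$. In the orthonormal basis $F(F'F)^{-1/2}$, this matrix tends to $\Gamma^{1/2}\Lambda\Gamma^{1/2}$, and the coordinates of $1_T/\sqrt T$ tend to $\Gamma^{-1/2}\theta$. Hence
$$\sum_{j\le K}\frac{Ny_j^2}{\lambda_j}\to_pv^2\chi,\qquad \sum_{j\le K}\frac{N^2y_j^2}{\lambda_j^2}\to_pvA .$$
For $j\le K$ we have $1-q_j=(1+o_p(1))/(t\lambda_j)$, so
$$T\,\mathrm{Bias}/v=(1+o_p(1))\,\frac TN\,\frac A{u^2}.$$

If $c=0$, then $T/N\to\infty$, while $\xi_N$ is bounded below in probability by (D2). For each fixed $m$, (D3) shows that every $u\le m$ is beaten by $2m$ with probability tending to one. So $U=\infty$.

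If $c>0$, (D3) makes the minimizer tight in $(0,\infty)$. The criterion converges in law, locally uniformly, to the strictly convex function $J$. Hence $\tilde u:=\sqrt N\,\tilde t\Rightarrow\tilde U$, jointly with $Z_N$.

In the numerator of $\mathrm{Pen}$, the top contributes $(1+o_p(1))v^2\chi/(u\sqrt N)$ to the sum, and the bulk contributes $(1+o_p(1))vcH_1\tilde u/\sqrt N$. The denominator and $G$ both tend to $v$. Thus
$$T\,\mathrm{Pen}/G=(1+o_p(1))\,c^{-1}(v\chi/u+cH_1\tilde u)^2 .$$
The limit is nonnegative and convex in $u$, so the same argument treats criterion (b). In both cases $U$ is a continuous function of $Z$ that tends to $0$ as $Z\to-\infty$ and to $\infty$ as $Z\to\infty$. It therefore has full support. ∎

**Proof of Corollary 1.** Pass to a subsequence along which $N/T$, $T/N^{3/2}$ and $N^2/T$ converge in $[0,\infty]$. If $N^2/T$ has a finite limit, apply Proposition 2. Otherwise apply Proposition 3, where the limiting efficiency is at most $d_0<1$. In that case, when $s_0\ne0$, the limiting Sharpe ratio vanishes exactly when $U=\infty$. ∎
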